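\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arcsinh}{arcsinh}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Nzero}{\mathcal N_0}
\newcommand{\M}{\mathcal M}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Le}{L_\varepsilon}
\newcommand{\dd}{\,\mathrm d}
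\newcommand{\one}{\boldsymbol 1}

\begin{document}

\title{Quantum Readout of Normalized Linear Functionals\\ with Limited Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normalized linear functional $F_\phi(q)=\sum\phi q/\sum q$ of a positive, nearly uniform solution can be estimated to error $\varepsilon$ from $O(\varepsilon^{-2})$ copies of its $n$-qubit amplitude encoding, using entangled measurements. Computational-basis sampling can require $\Omega(2^{n/2})$ copies. We study the cost between these extremes, in the worst case over $\abs\phi\le1$, when copies are measured one at a time. With arbitrary product bases and fixed small error, the optimal number of copies is $\exp\Theta((n\log n)^{1/3})$. More generally, if $\ell\le n/\log n$ qubits of each copy may be measured jointly and $e^{-\sqrt n}\le\varepsilon\le\varepsilon_0$, for a universal $\varepsilon_0$, its logarithm is
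\[
\Theta\Bigl(\min\Bigl\{\bigl(n\log n\,\log^2(1/\varepsilon)\bigr)^{1/3},\ \sqrt{n\log n/\ell}\;\log(1/\varepsilon)\Bigr\}\Bigr).
\]
The lower bound uses an explicit observable and inputs with $7/8\le q\le9/8$. The upper bound uses settings independent of $\phi$, which are Pauli bases when $\ell=0$. Without feed-forward, polynomially many copies therefore suffice at fixed small error exactly when $\Omega(n/\log n)$ two-qubit gates are allowed per copy. Feed-forward does not restore polynomial cost. For all fully separable measurements we prove a lower bound $\exp\Omega(n^{1/5}/\log^{3/5}n)$ at fixed small error, which we do not match.
\end{abstract}

\section{Introduction}

A quantum solver for a linear system or a differential equation typically ends with its solution stored in amplitudes~\cite{hhl}. On a uniform grid of $2^n$ points, a positive solution $q$ becomes an $n$-qubit state, and a regional mass or an expected payoff becomes a ratio:
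\begin{equation}\label{eq:target}
 \ket{x_q}=\frac{\sum_sq(s)\ket s}{\sqrt{\sum_sq(s)^2}},\qquad
 F_\phi(q)=\frac{\sum_s\phi(s)q(s)}{\sum_sq(s)},\qquad\abs\phi\le1.
\end{equation}

Vence-Nogueira~\cite{vn} determined the local copy complexity of estimating this ratio. Near the uniform solution, two fixed measurements achieve error $\varepsilon$ with $O(\varepsilon^{-2})$ copies, whatever $n$ and $\phi$ are. One of them interferes the uniform state with a state encoding $\phi$, so it is generally entangled across the register. On the same neighborhood, computational-basis sampling can require $\Omega(2^{n/2})$ copies~\cite[Proposition~3]{vn}.

The successful measurement differs from basis sampling in two ways: it leaves the computational basis, and it entangles the qubits. If only the first mattered, the dimension-independent upper bound would extend to single-qubit measurements. If only the second mattered, the exponential lower bound would extend to them. We show that neither extension holds, and we find the order of the true exponent for product bases.

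\subsection{Which measurements does the readout stage have?}
The basic device rotates each qubit separately and then measures it. We also let it select $\ell$ qubits of each copy for an arbitrary joint measurement. All choices may depend on $\phi$ and on the results from earlier copies. Classical computation is free, but no quantum information is carried from one copy to the next.

Section~\ref{sec:sep} treats a different enlargement, in which every qubit can be measured in a way that depends on outcomes from the same copy. We call this feed-forward.

\subsection{What the main theorem shows}
Put $\Le=\log(1/\varepsilon)$ and
\begin{equation}\label{eq:exponent}
 \Ex=\min\Bigl\{(n\Le^2\log n)^{1/3},\ \Le\sqrt{n\log n/\ell}\Bigr\},
\end{equation}
where the second entry is infinite for $\ell=0$. For $\ell\le n/\log n$ and $e^{-\sqrt n}\le\varepsilon\le\varepsilon_0$, Theorem~\ref{thm:main} shows that the worst-case budget near the uniform solution is $\exp\Theta(\Ex)$. Table~\ref{tab:rates} gives the consequences at fixed accuracy. The order of the exponent is unaffected by joint measurements of up to $(n\log n)^{1/3}$ qubits, and the budget becomes polynomial only when $\ell$ is of order $n/\log n$.

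\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Measurement on each copy & Copies & Reference\\
\midrule
Computational basis & $\Omega(2^{n/2})$ & \cite{vn}\\
Pauli bases, or all product bases & $\exp\Theta((n\log n)^{1/3})$ & Theorem~\ref{thm:main}\\
$\ell$ joint qubits, $(n\log n)^{1/3}\le\ell\le n/\log n$ & $\exp\Theta(\sqrt{n\log n/\ell})$ & Theorem~\ref{thm:main}\\
Fully separable & $\exp\Omega(n^{1/5}/\log^{3/5}n)$ & Theorem~\ref{thm:sep}\\
Unrestricted & $O(1)$ & \cite{vn}\\
\bottomrule
\end{tabular}
\caption{Cost for the worst $\abs\phi\le1$, near the uniform solution, at fixed small error.}
\label{tab:rates}
\end{table}

Section~\ref{sec:model} defines the experiment, and Sections~\ref{sec:main} and~\ref{sec:sep} state the results and explain their mechanisms. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Relation to prior work}
The readout problem, its neighborhood, and the two extreme rows of Table~\ref{tab:rates} come from~\cite{vn}. We know of no earlier dimension-dependent lower bound for this problem that allows a change of basis. The ``local readout'' of~\cite{bezdek} is a different task, namely estimating the Born probability of a spatial region.

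The closest results on restricted measurements concern certification and fidelity estimation. Our model is essentially the $\ell$-adaptive model of Gupta--He--O'Donnell~\cite{gho}, who prove an exponential lower bound for distinguishing a certain superposition from the corresponding mixture. Like them, we bound an interference term by the overlap of two outcome distributions. For arbitrary pure targets, the Pauli fidelity estimators of~\cite{flammia,acharya} use exponentially many copies, and exponential lower bounds are reported in~\cite[Sec.~10.30.56]{senge}. Our upper bound shows that positive readout is easier than these tasks. Our lower bounds must also work with inputs that are pure, positive, and nearly constant.

Measuring most qubits in the computational basis to probe a random walk on the hypercube is the idea of Huang--Preskill--Soleimanifar~\cite{hps}, developed further in~\cite{sun,twobases}. Our protocol adds extrapolation to long walk times and a reweighting step that uses positivity.

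Several tools are standard. Measurement norms come from data hiding~\cite{mww}, and the symmetry of local measurements under spin flips appears in~\cite{gisin}. Chebyshev moment matching is common in statistical lower bounds~\cite{wuyang}. The Gaussian decay that produces our dependence on $\ell$ has a classical counterpart for symmetric distributions~\cite{bmtw}. We also use Krivine's tensorization~\cite{krivine}, and the principle that single-copy measurements confuse a random pure state with its average~\cite{cchl}.

Our contribution is the matching pair of bounds in $n$, $\varepsilon$ and $\ell$, together with the separable lower bound. The main new ingredients are a five-qubit block that defeats all product bases at once, and a conversion of hidden operators into bounded positive solutions.

\section{The experiment and its measurement norm}\label{sec:model}

Let $\nu$ be the uniform probability measure on $\{0,1\}^n$. We identify $f\in L^2(\nu)$ with $2^{-n/2}\sum_sf(s)\ket s$, so that $\ket f\bra g$ has kernel $f(s)\overline{g(t)}$ with respect to $\nu$. The constant function $1$ is $v=\ket+^{\otimes n}$. For $S\subseteq[n]$, the Walsh function and the averaging projector are
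\[
 w_S(s)=(-1)^{\sum_{j\in S}s_j},\qquad \Pi_S=\prod_{j\in S}\frac{I+X_j}2 .
\]
Here $X,Y,Z$ are the Pauli matrices, and we write $X_S=\prod_{j\in S}X_j$ and similarly for other single-qubit operators. Logarithms are natural.

For $q>0$ put $x=x_q=q/\norm q_2$ and $\kappa=\int x\dd\nu$. Then $F_\phi(q)=\kappa^{-1}\int\phi x\dd\nu$. The neighborhood of~\cite{vn} with uniform center is
\[
 \Nzero=\{q>0:\norm{x_q-v}_2\le1/4\}.
\]
It contains every $q$ with $7/8\le q\le9/8$, and $\kappa\ge31/32$ throughout it. The susceptibility of its center is $\chi_0=\Var_\nu(\phi)$. All our hard observables have $1/4\le\chi_0\le1$, so their unrestricted cost is $\Theta(\varepsilon^{-2})$ for $\varepsilon\le1/24$~\cite[Theorem~1]{vn}.

We consider two classes of measurements on one copy.
\begin{itemize}
\item A measurement in $\M_\ell$ selects a set $J$ of at most $\ell$ qubits and an orthonormal basis for each other qubit. It measures those qubits, and then applies to $J$ any POVM, which may depend on their outcomes.
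\item A measurement in $\SEP$ is a POVM whose elements are nonnegative combinations of projectors onto $n$-fold product vectors.
\end{itemize}
We write outcome sets as finite. In general, sums over outcomes become integrals.

For either class $\M$, a protocol applies a member of $\M$ to each copy, choosing it from the earlier outcomes and private randomness. Let $K^*(\varepsilon,\phi;\M)$ be the least deterministic copy budget with which a protocol estimates $F_\phi(q)$ to error $\varepsilon$, with probability at least $2/3$, for every $q\in\Nzero$.

The part of an operator that is visible to $\M$ is measured by
\begin{equation}\label{eq:norm}
 \norm\Delta_\M=\sup_{(M_b)\in\M}\sum_b\abs{\tr(M_b\Delta)},\qquad
 \abs{\tr\Delta}\le\norm\Delta_\M\le\norm\Delta_1 .
\end{equation}
This norm is invariant under adjoints. It is also invariant under entrywise conjugation, because both classes are.

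Perturbing $v$ along a function $z$ changes the density operator through the interference term $\ket z\bra v$. The next proposition shows that readout is hard if this term can be imitated by many terms of small weight.

\begin{proposition}[Hidden interference gives positive hard inputs]\label{prop:transfer}
There is a universal $c_0\in(0,1)$ with the following property. Let $\M$ be $\M_\ell$ or $\SEP$. Let $z$ and finitely many $a_y,b_y$ be complex functions of modulus at most one, with the $b_y$ orthonormal. Suppose $\phi=\re z$ has $\Var_\nu(\phi)\ge1/4$. Let real weights $\psi(y)$ and numbers $A\ge1$ and $2^{-n}\le\tau\le c_0/A^2$ satisfy
\begin{equation}\label{eq:hidden}
 \sum_y\abs{\psi(y)}\le A,\qquad \max_y\abs{\psi(y)}\le A\tau^3,\qquad
 \Bigl\lVert\,\ket z\bra v-\sum_y\psi(y)\ket{a_y}\bra{b_y}\,\Bigr\rVert_\M\le A\tau .
\end{equation}
Then $K^*(\varepsilon,\phi;\M)\ge c_0(n\tau)^{-1/3}$ for every $\varepsilon\le10^{-5}/A$. The bound already holds on inputs with $7/8\le q\le9/8$.
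\end{proposition}
Appendix~\ref{app:transfer} gives the proof.

\section{Sharp copy exponent}\label{sec:main}

Divide the first $5\lfloor n/5\rfloor$ bits into blocks of five. Let $N(s)$ count the blocks of $s$ that equal $00000$ or $11111$, and define
\begin{equation}\label{eq:hard-phi}
 \phi_*(s)=\cos\bigl(\pi N(s)/2\bigr)\in\{0,\pm1\}.
\end{equation}

\begin{theorem}[Copy complexity with $\ell$ joint qubits]\label{thm:main}
There are universal constants $c,C,\varepsilon_0,n_0>0$ such that, if
\begin{equation}\label{eq:range}
 n\ge n_0,\qquad e^{-\sqrt n}\le\varepsilon\le\varepsilon_0,\qquad 0\le\ell\le n/\log n,
\end{equation}
then, with $\Ex$ as in~\eqref{eq:exponent},
\begin{equation}\label{eq:main}
 e^{c\Ex}\le K^*(\varepsilon,\phi_*;\M_\ell)\le\sup_{\abs\phi\le1}K^*(\varepsilon,\phi;\M_\ell)\le e^{C\Ex}.
\end{equation}
The lower bound already holds on inputs with $7/8\le q\le9/8$. The upper bound holds on all positive inputs with $\kappa\ge\varepsilon$. Its settings are drawn in advance, independently of $\phi$, and for $\ell=0$ they are products of Pauli bases.
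\end{theorem}

Both directions use the Walsh-degree cutoff $R=\Ex/\log n$. In the range~\eqref{eq:range}, the definition of $\Ex$ gives
\begin{equation}\label{eq:balance}
 \Le\le R\le n^{2/3},\qquad \frac{n\Le^2}{R}=\Ex\max\{\Ex,\ell\}.
\end{equation}

\subsection{Predetermined measurements that attain the exponent}
Let $H$ be the operator of about $n\Le/R$ steps of the lazy random walk on the hypercube. It suppresses Walsh degrees above $R$, so the smoothed solution $Hx$ can be learned from $n^{O(R)}$ copies. It is also close to a combination of walks of length $O(\Le\sqrt{n/R})$. Hence $\int h\,x\,(Hx)\dd\nu$ can be estimated with Pauli measurements, for any bounded $h$, at cost $\exp O(\Le\sqrt{n/R})$.

Choosing $h\approx\phi/(\kappa Hx)$ cancels the second factor and leaves $F_\phi(q)$. Positivity makes this division safe, because $x$ has little mass where $Hx$ is small. Balancing the two costs gives the first entry of~\eqref{eq:exponent}. Joint measurements give direct access to walks of length $\ell$, which leads to the second entry.

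\subsection{Why no choice of bases does better}
On five qubits, let $f$ equal $i$ at $00000$ and $11111$ and equal $1$ elsewhere. Let $w$ be the parity of all five bits, as a sign, and put
\begin{equation}\label{eq:block}
 \Delta^{(0)}=\ket f\bra v,\qquad \Delta^{(1)}=\ket w\bra{w\bar f}.
\end{equation}
These operators have the same diagonal. A tilted product basis can tell them apart, but it also makes both of them less visible. The following lemma shows that the loss outweighs the gain, even for slightly complex mixtures.

\begin{lemma}[Five-qubit block]\label{lem:block}
There is a universal $\theta>0$ such that, for every product basis $\{\ket b\}$ of five qubits and every complex $\lambda$ within distance $\theta$ of $[0,1]$,
\[
 \sum_b\bigl\lvert\bra b\bigl((1-\lambda)\Delta^{(0)}+\lambda\Delta^{(1)}\bigr)\ket b\bigr\rvert\le1 .
\]
\end{lemma}

The bound is exactly one, so it survives tensor powers. Now replace each block of $(\Delta^{(0)})^{\otimes\lfloor n/5\rfloor}$ by $\Delta^{(1)}$ with probability $\lambda$. As seen by any product basis, the result is a bounded analytic function of $\lambda$ on a domain independent of $n$. Its value at $\lambda=0$ can therefore be extrapolated from values $\lambda\gtrsim R/n$. After the terms with few replaced blocks are removed, only terms of weight $n^{-\Omega(R)}$ remain, and Proposition~\ref{prop:transfer} applies. Appendix~\ref{app:main} proves the lemma and both directions of the theorem.

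\subsection{The number of entangling gates}
\begin{corollary}[Gate threshold for polynomial readout]\label{cor:gates}
Fix $0<\varepsilon\le\varepsilon_0$. Suppose each copy is processed separately by a unitary circuit, followed by a computational-basis measurement. The circuit may use fresh ancillas, arbitrary one-qubit gates, and at most $t(n)$ two-qubit gates on arbitrary pairs. Then $n^{O(1)}$ copies suffice on $\Nzero$ for all $\abs\phi\le1$ if and only if $t(n)=\Omega(n/\log n)$.
\end{corollary}
\begin{proof}
The two-qubit gates touch at most $2t(n)$ data qubits, so the measurement lies in $\M_{2t(n)}$. If $t(n)=o(n/\log n)$ along a subsequence, then $\Ex/\log n\to\infty$ along it. Conversely, the only joint operation in Appendix~\ref{app:upper} is a test of $\Pi_S$ with $\abs S\le\ell$. This is a multiply controlled NOT conjugated by one-qubit gates, which takes $O(\ell)$ two-qubit gates with ancillas. For $\ell=\Theta(n/\log n)$ we have $\Ex=O(\log n)$.
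\end{proof}

\section{Does feed-forward restore the rate?}\label{sec:sep}

Feed-forward can be very powerful. It reduces the cost of certifying an arbitrary pure state from exponential to linear in $n$~\cite{gho}. It also escapes Lemma~\ref{lem:block}, since four unequal bits of a block show that $f$ does not depend on the fifth. Nevertheless, it cannot give polynomial readout. The class $\SEP$ contains every procedure built from single-qubit operations and classical communication, including weak and repeated measurements in any order.

\begin{theorem}[Separable readout]\label{thm:sep}
There is a universal $c>0$ such that, for all sufficiently large $n$, some observable $\abs\phi\le1$ satisfies
\[
 K^*(10^{-6},\phi;\SEP)\ge\exp\bigl(c\,n^{1/5}/\log^{3/5}n\bigr).
\]
The bound already holds on inputs with $7/8\le q\le9/8$.
\end{theorem}

The observable is the cosine of a Gaussian field on the hypercube. We bound the hidden operator on each product vector by a small multiple of one fixed density operator, so the order of the measurements plays no role. Appendix~\ref{app:sep} gives the proof.

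\section{Discussion and conclusions}

The susceptibility of~\cite{vn} governs readout when measurements are unrestricted. With limited entanglement the register size matters as well, even at constant susceptibility. Product bases lower the exponential cost of basis sampling to $\exp\Theta((n\log n)^{1/3})$ at fixed small error, and no further. Without feed-forward, polynomial cost requires a nearly linear number of entangling gates per copy.

These are worst-case statements. Our hard inputs are rough random fields, so a solver whose outputs are known to be smooth may admit cheaper readout. Measurements that act jointly on several copies are also outside our model. For separable measurements, Theorems~\ref{thm:main} and~\ref{thm:sep} place the logarithm of the budget between $n^{1/5-o(1)}$ and $n^{1/3+o(1)}$. Whether feed-forward improves the exponent $1/3$ remains open.

\appendix
\section{Proofs of the main results}\label{app:proofs}

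We use two facts about a standard Gaussian vector. A real $\sigma$-Lipschitz function $F$ of it satisfies $\PP[F-\E F>u]\le e^{-u^2/2\sigma^2}$~\cite[Theorem~5.6]{blm}. A real polynomial $F$ of degree at most $k$ satisfies $\norm F_p\le(p-1)^{k/2}\norm F_2$ for $p\ge2$~\cite[Theorem~5.10]{janson}. We also need the following classical extrapolation rule.

\begin{lemma}[Extrapolation]\label{lem:extrap}
Let $0<a\le\Lambda/4$ and let $d\ge1$ be an integer. There is a finitely supported real measure $\mu$ on $[a,\Lambda]$ with $\int p\dd\mu=p(0)$ for every polynomial of degree at most $d$. Its total variation satisfies $1\le\norm\mu\le\exp(3d\sqrt{a/\Lambda})$.
\end{lemma}
\begin{proof}
Interpolate at the $d+1$ extrema of the Chebyshev polynomial $T_d$, rescaled to $[a,\Lambda]$. The Lagrange weights at $0$ sum to one and alternate in sign, as do the values of $T_d$ at the nodes. With $r=\sqrt{a/\Lambda}\le1/2$, it follows that
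\[
 \norm\mu=T_d\Bigl(\frac{1+r^2}{1-r^2}\Bigr)\le\Bigl(\frac{1+r}{1-r}\Bigr)^d\le e^{3dr}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:transfer}: Positive hard inputs}\label{app:transfer}
We construct two random solutions whose means differ along $\phi$ and whose covariances cancel the visible effect of this difference. We then show that measuring many copies of one sample reveals little more than measuring their average.

\paragraph{A real factorization.}
Define real vectors of norm at most one by
\[
 \alpha_s=\Bigl(\sgn\psi(y)\sqrt{\tfrac{\abs{\psi(y)}}A}\,\bigl(\re a_y(s),\im a_y(s)\bigr)\Bigr)_y,\qquad
 \beta_s=\Bigl(\sqrt{\tfrac{\abs{\psi(y)}}A}\,\bigl(\re b_y(s),\im b_y(s)\bigr)\Bigr)_y .
\]
Let $\alpha$ be the map into $L^2(\nu)$ given by $(\alpha\xi)(s)=\alpha_s\cdot\xi$, and define $\beta$ likewise. Then $\alpha\beta^*$ has kernel $\alpha_s\cdot\beta_t$ and is the entrywise real part of $A^{-1}\sum\psi(y)\ket{a_y}\bra{b_y}$. Similarly $\beta\beta^*$ is the real part of $A^{-1}\sum\abs{\psi(y)}\,\ket{b_y}\bra{b_y}$, so its operator norm is at most $\tau^3$.

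Let $Q$ project onto the eigenvectors of $\alpha^*\alpha$ with eigenvalue above $\tau$. Since $\norm\alpha_{\rm HS}\le1$, its rank is at most $1/\tau$. Thus $\norm{\alpha Q\beta^*}_1\le\norm\alpha_{\rm HS}\norm{Q\beta^*}_{\rm HS}\le\tau$. Replace $\alpha$ by $\alpha(I-Q)$, which does not lengthen any $\alpha_s$. Taking real parts in~\eqref{eq:hidden} now gives
\begin{equation}\label{eq:factor}
 \norm{\alpha\alpha^*},\norm{\beta\beta^*}\le\tau,\qquad
 \norm B_\M\le2\tau\quad\text{for }B=A^{-1}\ket\phi\bra v-\alpha\beta^*.
\end{equation}

\paragraph{Bounded noise with prescribed cross-covariance.}
Write $\arcsinh u=\sum_{k\ge1}c_ku^k$, where $\sum\abs{c_k}=\arcsin1=\pi/2$. Let $G_s,G'_t$ be centered, jointly Gaussian variables whose covariances are the inner products of the vectors
\[
 \bigoplus_k\abs{c_k}^{1/2}\alpha_s^{\otimes k},\qquad
 \bigoplus_k\sgn(c_k)\abs{c_k}^{1/2}\beta_t^{\otimes k}.
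\]
Add independent Gaussian noise to each variable to make its variance exactly $\pi/2$. Then $\E[G_sG'_t]=\arcsinh(\alpha_s\cdot\beta_t)$, and the Gaussian characteristic function gives
\begin{equation}\label{eq:sine}
 \E[\sin G_s\sin G'_t]=e^{-\pi/2}\sinh\E[G_sG'_t]=e^{-\pi/2}\,\alpha_s\cdot\beta_t .
\end{equation}
Entrywise multiplication by a positive semidefinite matrix with diagonal at most one does not increase the operator norm. The covariance operators of $G$ and $G'$ on $L^2(\nu)$ therefore have norm at most $\frac\pi2(\tau+2^{-n})\le\pi\tau$.

Define
\begin{equation}\label{eq:priors}
 q_\pm=1\pm\gamma\phi+\frac{\sin G\mp\sin G'}{20},\qquad \gamma=\frac{e^{-\pi/2}}{400A}.
\end{equation}
Every realization satisfies $7/8\le q_\pm\le9/8$. As a function of the underlying standard Gaussian vector, $q_\pm$ is Lipschitz into $L^2(\nu)$ with constant $\sqrt{\pi\tau}/10\le\sqrt\tau/5$.

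\paragraph{Separated targets.}
Put $\bar\phi=\int\phi\dd\nu$. The variable $\int q_\pm(\phi-\bar\phi)\dd\nu$ has mean $\pm\gamma\Var_\nu(\phi)$ and is $\sqrt\tau$-Lipschitz. Since $\tau\le c_0/A^2$, for small $c_0$ it lies within $\gamma/8$ of its mean with probability at least $0.99$. On that event,
\[
 \pm\bigl(F_\phi(q_\pm)-\bar\phi\bigr)\ge\gamma/9>10^{-5}/A .
\]
Comparing a successful estimate with $\bar\phi$ thus identifies either sign with probability at least $0.66$. It remains to show that the two transcript laws are within $\ell^1$ distance $0.1$ when $1\le k\le c_0(n\tau)^{-1/3}$ copies are used. We may fix the protocol's private randomness.

\paragraph{The average states.}
Let $\Sigma_\pm=\E\ket{q_\pm}\bra{q_\pm}$. The sines have mean zero, so~\eqref{eq:factor} and~\eqref{eq:sine} give
\[
 \Sigma_+-\Sigma_-=\frac{e^{-\pi/2}}{200}(B+B^*),\qquad \norm{\Sigma_+-\Sigma_-}_\M\le\tau .
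\]
In particular, both variables $\norm{q_\pm}_2^2$ have mean within $\tau$ of $S=\tr\Sigma_+\ge(7/8)^2$. They are $O(\sqrt\tau)$-Lipschitz. For $\rho_\pm=\E\ket{x_{q_\pm}}\bra{x_{q_\pm}}$ we obtain
\[
 \norm{\rho_\pm-\Sigma_\pm/S}_1\le\E\bigl\lvert1-\norm{q_\pm}_2^2/S\bigr\rvert=O(\sqrt\tau).
\]
Hence $\norm{\rho_+-\rho_-}_\M=O(\sqrt\tau)$. Replacing one copy at a time shows that the transcripts on $\rho_+^{\otimes k}$ and $\rho_-^{\otimes k}$ are at distance $O(k\sqrt\tau)$. This is at most $0.02$ for small $c_0$.

\paragraph{Repeated copies of one sample.}
Fix a sign, and write $x$ for the random state and $\rho$ for its average. For a Hermitian contraction $O$, the centered variable $\xi_O=\ip x{Ox}-\tr(O\rho)$ is at most $2$. It is $\sqrt\tau$-Lipschitz, because normalization and the quadratic form contribute factors $8/7$ and $2$.

In hybrid $j$, the first $j$ copies are the same random $x$ and the others are $\rho$. Let $P_x(\mathbf b)$ be the probability, given $x$, of a history $\mathbf b$ of $j$ outcomes, and let $(M_b^{\mathbf b})$ be the next measurement. After step $j+1$, hybrids $j$ and $j+1$ evolve by the same rule. Their distance is therefore
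\[
 \sum_{\mathbf b}\sum_b\Bigl\lvert\E\Bigl[P_x(\mathbf b)\tr\bigl(M_b^{\mathbf b}(\ket x\bra x-\rho)\bigr)\Bigr]\Bigr\rvert
 =\sum_{\mathbf b}\E\bigl[P_x(\mathbf b)\,\xi_{O_{\mathbf b}}\bigr],
\]
where $O_{\mathbf b}=\sum_b\pm M_b^{\mathbf b}$, with signs that do not depend on $x$.

Split each expectation according to whether $\xi_{O_{\mathbf b}}\le u$. The first parts sum to at most $u$. For the second parts, use $P_x(\mathbf b)\le2^{nk}P_{\rm mix}(\mathbf b)$, where $P_{\rm mix}$ is the law on maximally mixed copies. The distance is then at most
\[
 u+2^{nk+1}e^{-u^2/2\tau}.
\]
Take $u=1/(100k)$. Since $u^2/2\tau\ge nk/(2\cdot10^4c_0^3)$, the second term is at most $u$ for small $c_0$. The $k$ steps cost at most $0.02$ for each sign. The two transcript laws are thus within $0.06$, which proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:main}: Copy complexity with $\ell$ joint qubits}\label{app:main}

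\subsubsection{Achievability with predetermined measurements}\label{app:upper}
Assume $\varepsilon_0\le1/10$, and let $q$ be positive with $\kappa\ge\varepsilon$. The lazy walk $W=n^{-1}\sum_j\Pi_{\{j\}}$ has eigenvalue $1-\abs S/n$ on $w_S$. Set
\[
 \delta=\varepsilon^6,\qquad d=\lceil1000\,\Ex\rceil,\qquad M=\Bigl\lfloor\frac{d^2}{26\Le}\Bigr\rfloor,\qquad
 g=\max\{1,\lfloor\ell/d\rfloor\},\qquad H=W^{gM}.
\]
We have $gd\ge\max\{d,\ell\}/2$ and $M\ge d^2/(27\Le)$. By~\eqref{eq:balance}, $gM\ge12n\Le/R$. Thus $H$ has eigenvalue at most $\delta^2$ on every $w_S$ with $\abs S>R$.

\paragraph{Learning the smoothed solution.}
Put $u=\kappa Hx\ge0$. For each $S$,
\[
 \kappa\ip{w_S}x=\ip x{Z_S\Pi_{[n]}x},
\]
and $Z_S\Pi_{[n]}$ is the average of the strings $Z_SX_{S'}$ over $S'\subseteq[n]$. Each string is a Pauli observable times a phase. One Pauli measurement therefore gives an unbiased estimate of modulus at most one, and we keep its real part.

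There are at most $(n+1)^R\le e^{2\Ex}$ sets with $\abs S\le R$. Use $\lceil100e^{2\Ex}\delta^{-4}\rceil$ copies for each. Apply $H$ to the estimated Walsh expansion, and let $\tilde u$ be the positive part of the result. By Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:learned}
 \norm{\tilde u-u}_2\le2\delta^2 .
\end{equation}

\paragraph{Dividing by the smoothed solution.}
Let $r=\delta x/(u+\delta)$, so $0\le r\le x$. The operator $H$ has a nonnegative kernel and satisfies $H\succeq\ket v\bra v$. Consequently
\[
 \Bigl(\int r\dd\nu\Bigr)^2\le\ip r{Hr}\le\ip r{Hx}=\frac1\kappa\int ru\dd\nu\le\frac\delta\kappa\int x\dd\nu=\delta .
\]
Also, pointwise,
\[
 \Bigl\lvert1-\frac u{\tilde u+\delta}\Bigr\rvert\le\frac\delta{u+\delta}+\frac{\abs{\tilde u-u}}\delta .
\]
Let $h=\phi/(\tilde u+\delta)$, regarded as a multiplication operator, so $\abs h\le1/\delta$. On the event~\eqref{eq:learned}, the last two displays give
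\begin{equation}\label{eq:divide}
 \abs{\ip x{hHx}-F_\phi(q)}\le\frac1\kappa\int x\,\Bigl\lvert1-\frac u{\tilde u+\delta}\Bigr\rvert\dd\nu
 \le\frac{\sqrt\delta+2\delta}\kappa\le3\varepsilon^2 .
\end{equation}

\paragraph{Shortening the walk.}
We use the standard approximation of a monomial~\cite{sachdeva}. If $\xi$ is a sum of $M$ independent uniform signs, then $t^M=\E\,T_{\abs\xi}(t)$. Dropping the terms with $\abs\xi>d$ leaves a polynomial $\sum_{j\le d}p_jt^j$. By Hoeffding's inequality, its error on $[-1,1]$ is at most $2e^{-d^2/2M}\le\delta^2$. The Chebyshev recurrence gives $\sum_j\abs{p_j}\le3^d$. Substituting $t=W^g$ yields
\begin{equation}\label{eq:short}
 \Bigl\lvert\ip x{hHx}-\sum_{j\le d}p_j\ip x{hW^{gj}x}\Bigr\rvert\le\delta .
\end{equation}
Each $W^{gj}$ is an average of projectors $\Pi_S$ with $\abs S\le gd$.

\paragraph{Measuring a short walk.}
We estimate $\ip x{h\Pi_Sx}$ without bias, by a variable of modulus at most $2^d/\delta$ and a measurement that does not depend on $h$.

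If $\ell<d$, then $\abs S\le d$. The projector $\Pi_S$ is the average of $X_{S'}$ over $S'\subseteq S$. On each qubit of $S'$, substitute $\ket0\bra1=(X+iY)/2$ and $\ket1\bra0=(X-iY)/2$. This writes $hX_{S'}$ as the average over $P\in\{X,Y\}^{S'}$ of operators $P\otimes h_P$. Here $h_P$ is a function of the other bits, with $\abs{h_P}\le2^{\abs{S'}}/\delta$. Draw $S'$ and $P$, measure $P$ on $S'$ and $Z$ elsewhere, and keep the real part of the resulting value.

If $\ell\ge d$, then $\abs S\le\ell$. We use the identity for successive projective measurements~\cite{johansen},
\[
 \Pi_Sh+h\Pi_S=h+\Pi_Sh\Pi_S-(I-\Pi_S)h(I-\Pi_S).
\]
With probability $1/2$, measure in the computational basis and return $h(s)$. Otherwise, first test $\Pi_S$ projectively, then measure in the computational basis. Return $h(s)$ if the test passed and $-h(s)$ if it failed. This measurement lies in $\M_\ell$. Since $x$ and $h$ are real, the mean is $\ip x{h\Pi_Sx}$.

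Drawing $j$ with probability proportional to $\abs{p_j}$, and then drawing $S$, gives an unbiased estimate of the sum in~\eqref{eq:short} with modulus at most $6^d/\delta$. An average over $O(36^d\delta^{-2}\varepsilon^{-2})$ fresh copies has error at most $\varepsilon/2$ with probability $0.99$. By~\eqref{eq:divide} and~\eqref{eq:short}, the total error is at most $\varepsilon$.

Both stages use $e^{O(\Ex)}$ copies, because $\Le\le\Ex$. The functions $\phi$ and $\tilde u$ enter only in the classical processing. This proves the upper bound.

\subsubsection{Proof of Lemma~\ref{lem:block}: Five-qubit block}
Let the basis diagonalize the observables $B_j=\xi_jX_j+\eta_jY_j+\zeta_jZ_j$, where each $(\xi_j,\eta_j,\zeta_j)$ is a unit vector. Its tilt $h\ge0$ is defined by $h^2=\sum_j(\xi_j^2+\eta_j^2)$.

Let $b'$ be the outcome obtained by reversing all five results in $b$. Up to phase, $\ket{b'}=Y^{\otimes5}\overline{\ket b}$. Since $f$ is invariant under flipping all bits, $\Delta^{(1)}=Y^{\otimes5}(\Delta^{(0)})^{\mathsf T}Y^{\otimes5}$. With $\delta(b)=\ip bf\ip vb$, the sum in the lemma is therefore
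\[
 \Psi(\lambda)=\sum_b\abs{(1-\lambda)\delta(b)+\lambda\delta(b')}.
\]
This function is convex on $\mathbb C$, and $\Psi(1)=\Psi(0)$. We prove that, for universal $c,C>0$,
\begin{equation}\label{eq:two-bounds}
 \Psi(0)\le1-ch^2,\qquad \Psi(\lambda)\le1+Ch^2\quad\text{when }\abs{1-2\lambda}\le3 .
\end{equation}
These bounds suffice. A point within $\theta$ of $[0,1]$ equals $(1-\theta)\lambda_0+\theta\lambda_1$ with $\lambda_0\in[0,1]$ and $\abs{\lambda_1-\lambda_0}\le1$. For $\theta=c/(c+C)$, convexity gives $\Psi\le1$ there.

\paragraph{Tilting loses visibility.}
The number $\Psi(0)$ is the Bhattacharyya overlap of the outcome laws of $f$ and $v$. Their $\ell^1$ distance is thus at most $\sqrt{8(1-\Psi(0))}$. That distance bounds the modulus of each difference
\[
 U_S=\ip f{B_Sf}-\ip v{B_Sv}.
\]
It is enough to show that $\sum_{1\le\abs S\le4}U_S^2$ is at least a constant times $h^2$.

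Put $\omega_j=\zeta_j+i\eta_j$. Expanding $f=v+(i-1)2^{-5/2}(\ket{00000}+\ket{11111})$ gives, for $1\le\abs S\le4$,
\begin{equation}\label{eq:US}
 16U_S=\re\Bigl[(i-1)\Bigl(\prod_{j\in S}(\xi_j+\omega_j)+\prod_{j\in S}(\xi_j-\omega_j)\Bigr)\Bigr]
 +\bigl(1+(-1)^{\abs S}\bigr)\prod_{j\in S}\zeta_j .
\end{equation}
Replacing $B_j$ by $-B_j$ changes only signs of the $U_S$.

Suppose all these $U_S$ vanish. Since $8U_{\{j\}}=-\xi_j$, we have $\xi_j=0$ and can write $\omega_j=e^{i\vartheta_j}$. Pairs then give
\[
 8U_{\{j,k\}}=\sin\vartheta_j\sin\vartheta_k-\sin(\vartheta_j+\vartheta_k)=0 .
\]
If one $\sin\vartheta_j$ vanishes, all do, and $h=0$. Otherwise $\cot\vartheta_j+\cot\vartheta_k=1$ for all pairs. Every cotangent is then $1/2$, so up to signs $\omega_j=(1+2i)/\sqrt5$. But $(1+2i)^4=-7-24i$, and~\eqref{eq:US} gives $8U_S=32/25$ for $\abs S=4$, a contradiction. The common zeros therefore all have $h=0$.

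Near $h=0$, choose signs so that all $\zeta_j>0$. Then $8U_{\{j\}}=-\xi_j$ and $8U_{\{j,k\}}=-(\eta_j+\eta_k)+O(h^2)$. The linear part is injective in $(\xi,\eta)$, which gives the required bound for small $h$. Compactness gives it for the remaining bases.

\paragraph{The gain is of second order.}
Put $\delta_\pm(b)=(\delta(b)\pm\delta(b'))/2$ and $r=1-2\lambda$. Pairing $b$ with $b'$ and using the parallelogram law gives, for $\abs r\le3$,
\[
 \Psi(\lambda)=\sum_b\frac{\abs{\delta_++r\delta_-}+\abs{\delta_+-r\delta_-}}2\le\sum_b\sqrt{\abs{\delta_+}^2+9\abs{\delta_-}^2}.
\]
At $h=0$ we have $\delta(b)=\delta(b')=f(b)/32$. For small $h$, it follows that $\abs{\delta_+}\ge1/64$ and $\abs{\delta_-}=O(h)$. Hence $\Psi(\lambda)\le\sum_b\abs{\delta_+}+O(h^2)\le1+O(h^2)$. For $h$ bounded away from zero, the trivial bound $\Psi\le4$ suffices. This proves~\eqref{eq:two-bounds}.\qed

\subsubsection{Optimality: extrapolation over blocks}
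Let $m=\lfloor n/5\rfloor$ and $z(s)=i^{N(s)}$, so that $\phi_*=\re z$. Both $\int z\dd\nu=((15+i)/16)^m$ and $\int z^2\dd\nu=(7/8)^m$ tend to zero. Thus $\Var_\nu(\phi_*)\to1/2$.

For $y\in\{0,1\}^m$ define
\[
 \Delta_y=\Delta^{(y_1)}\otimes\dots\otimes\Delta^{(y_m)}\otimes(\ket+\bra+)^{\otimes(n-5m)}=\ket{a_y}\bra{b_y},
\]
where $a_y,b_y$ are the corresponding products of the functions in~\eqref{eq:block}. They have modulus one, and $\Delta_0=\ket z\bra v$. On a block, $w\bar f$ is odd under flipping all five bits, so it is orthogonal to $v$. Hence the $b_y$ are orthonormal.

\paragraph{Approximation by low degree.}
Let $\pi_\lambda(y)=\lambda^{\abs y}(1-\lambda)^{m-\abs y}$ and $\Gamma_y(\lambda)=\sum_{y'}\pi_\lambda(y')\Delta_{y\oplus y'}$. This operator is a tensor product with block factors $(1-\lambda)\Delta^{(y_j)}+\lambda\Delta^{(1-y_j)}$, and $\Gamma_y(0)=\Delta_y$.

Fix $u_0>0$ such that the ellipses $\abs\lambda+\abs{1-\lambda}=\cosh u$, for $0<u\le u_0$, lie within $\theta$ of $[0,1]$. They are symmetric under $\lambda\mapsto1-\lambda$. For a measurement in $\M_\ell$, at most $\ell$ blocks meet $J$. Condition on the outcomes of the other blocks, and bound the contribution of these blocks and of the leftover qubits by the trace norm. Lemma~\ref{lem:block} bounds the sum over the conditioned outcomes. On the ellipse, this gives
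\[
 \norm{\Gamma_y(\lambda)}_{\M_\ell}\le(\cosh u)^\ell\le e^{\ell u^2/2}.
\]

Expand $\Gamma_y(\lambda)=\sum_kC_kT_k(1-2\lambda)$. Substituting $1-2\lambda=(\omega+\omega^{-1})/2$ and applying Cauchy's estimate on $\abs\omega=e^u$ gives $\norm{C_k}_{\M_\ell}\le2e^{\ell u^2/2-ku}$. Truncation after degree $d$ therefore has error at most
\[
 \delta=(2/u)\,e^{\ell u^2/2-du}
\]
on $[0,1]$. Choose
\[
 d=\Bigl\lfloor\frac{\Le}{60}\sqrt{m/R}\Bigr\rfloor,\qquad u=\min\{u_0,d/\ell\}.
\]
By~\eqref{eq:balance}, $d^2=\Omega(\Ex\max\{\Ex,\ell\})$, so $du=\Omega(\Ex)$. Also $\ell u^2\le du$, and $2/u\le n$ for large $n$. Thus $\delta\le ne^{-c_1\Ex}$, for a universal $c_1\in(0,1/12]$ that does not depend on $\varepsilon_0$.

Take $\mu$ from Lemma~\ref{lem:extrap} with $a=2R/m$ and $\Lambda=1/2$. Then $\norm\mu\le B:=e^{\Le/10}$. For the signed measure $\pi=\int\pi_\lambda\dd\mu(\lambda)$ and every $y$,
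\begin{equation}\label{eq:replace}
 \Bigl\lVert\Delta_y-\sum_{y'}\pi(y')\Delta_{y\oplus y'}\Bigr\rVert_{\M_\ell}\le2B\delta .
\end{equation}

\paragraph{Removing large weights.}
The measure $\pi$ can give weight $e^{-O(R)}$ to a single label. We need $n^{-\Omega(R)}$. Let
\[
 \mathcal L=\{y:\min(\abs y,m-\abs y)<R\}.
\]
For any $y$, any $\lambda\in[a,1/2]$ and $y'\sim\pi_\lambda$, both $\abs{y\oplus y'}$ and $m-\abs{y\oplus y'}$ are sums of independent bits with total mean at least $2R$. Chernoff's bound gives $\PP[y\oplus y'\in\mathcal L]\le2e^{-R/4}$. Every translate of $\pi$ therefore has variation at most $2Be^{-R/4}$ on $\mathcal L$. This is at most $1/2$ when $R\ge\Le\ge10$.

Let $\psi_0$ be the unit mass at $0$, and repeatedly replace the part on $\mathcal L$:
\[
 \psi_{j+1}=\psi_j\one_{\mathcal L^c}+(\psi_j\one_{\mathcal L})*\pi .
\]
Then $\norm{\psi_j\one_{\mathcal L}}_1\le2^{-j}$. The sequence converges to some $\psi$ that vanishes on $\mathcal L$ and has $\norm\psi_1\le2B$. Summing~\eqref{eq:replace} over the steps gives
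\[
 \Bigl\lVert\,\ket z\bra v-\sum_y\psi(y)\Delta_y\Bigr\rVert_{\M_\ell}\le4B\delta .
\]
The construction is invariant under permutations of the blocks. Since $R\le n^{2/3}$, for large $n$ we obtain
\[
 \max_y\abs{\psi(y)}\le2B\binom m{\lceil R\rceil}^{-1}\le2Bn^{-R/4}=2Be^{-\Ex/4}.
\]

\paragraph{Conclusion.}
Thus~\eqref{eq:hidden} holds with $A=2B$ and $\tau=2ne^{-c_1\Ex}\ge2^{-n}$. Recall that $\Ex\ge\Le\log n$. Choosing $\varepsilon_0$ small and then $n_0$ large ensures
\[
 \varepsilon\le10^{-5}/A,\qquad n\tau\le e^{-c_1\Ex/2},\qquad A^2\tau\le c_0 .
\]
Proposition~\ref{prop:transfer} gives $K^*(\varepsilon,\phi_*;\M_\ell)\ge c_0e^{c_1\Ex/6}$. For large $n$ this completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:sep}: Separable readout}\label{app:sep}
Here the labels are sets $y\subseteq[n]$, and $\pi_\lambda(y)=\lambda^{\abs y}(1-\lambda)^{n-\abs y}$. For a function $z$ put
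\[
 \Gamma_z(\lambda)=\sum_y\pi_\lambda(y)\ket{w_y\Pi_yz}\bra{w_y}.
\]
This is linear in $z$, with $\Gamma_z(0)=\ket z\bra v$ and $\norm{\Gamma_z(\lambda)}_1\le\norm z_2$ on $[0,1]$. Write $\rho_\lambda=(1-\lambda)\ket+\bra++\lambda\ket-\bra-$.

\begin{lemma}[Domination on product vectors]\label{lem:dom}
Let $0<\eta\le1/2$, and let $z$ be a random function with $\E[z(s)\overline{z(t)}]=(1-2\eta)^{\abs{s\oplus t}}$. For every product unit vector $b$ and every complex $\lambda$ with $\abs\lambda\le\eta/32$,
\[
 \bigl(\E\abs{\bra b\Gamma_z(\lambda)\ket b}^2\bigr)^{1/2}\le e^{n\eta^2/2}\bra b\rho_{\re\lambda+\eta/2}^{\otimes n}\ket b .
\]
\end{lemma}
\begin{proof}
The Walsh coefficients $\ip{w_S}z$ are orthogonal random variables with second moments $\pi_\eta(S)$. The operator $\Gamma_{w_S}(\lambda)$ is a tensor product, with factors $(1-\lambda)\ket-\bra+$ on $S$ and $\rho_\lambda$ elsewhere. The second moment therefore factors over the qubits.

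For one qubit, put $p=\abs{\ip-{b_j}}^2$, $t=2p-1$ and $f(\lambda)=\bra{b_j}\rho_\lambda\ket{b_j}=1-p+\lambda t$. Its factor is
\[
 F=(1-\eta)\abs{f(\lambda)}^2+\eta\abs{1-\lambda}^2p(1-p).
\]
With $u=\re\lambda$, direct expansion gives
\[
 f(u+\eta/2)^2-F=\eta\bigl[ut+u^2t^2+(2u-\abs\lambda^2)p(1-p)\bigr]
 +t^2\bigl[\eta^2/4-(1-\eta)(\im\lambda)^2\bigr].
\]
The first bracket is at least $-\frac74\abs\lambda\ge-\eta/18$, and the second is at least $2\eta^2/9$. The difference is thus at least $\eta^2(4t^2-1)/18$, which is nonnegative for $\abs t\ge1/2$. For $\abs t<1/2$ we have $f(u+\eta/2)\ge1/4$. In both cases $F\le(1+\eta^2)f(u+\eta/2)^2$. Multiplying over the qubits proves the lemma.
\end{proof}

\paragraph{A bounded random observable.}
Set
\[
 V=\Bigl\lceil\frac{n^{1/5}}{\log^{3/5}n}\Bigr\rceil,\qquad d=\lceil10V\log n\rceil,\qquad
 \eta=\sqrt{\frac d{2n}},\qquad \Lambda=\frac\eta{512},\qquad a=\frac\Lambda{100d^2}.
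\]
Then $an=\Theta(n^{1/2}d^{-3/2})=\Theta(V)$, and the measure of Lemma~\ref{lem:extrap} has $\norm\mu\le2$. Define $D_z=\Gamma_z(0)-\int\Gamma_z\dd\mu$, so that $\norm{D_z}_1\le3\norm z_2$.

Let $G$ be a centered Gaussian field with covariance $V\exp(-2\eta\abs{s\oplus t}/V)$, and put $z=e^{iG}$. In terms of the monic Hermite polynomials, $z=\sum_kz_k$ with
\[
 z_k=e^{-V/2}\,\frac{(i\sqrt V)^k}{k!}\,\mathrm{He}_k(G/\sqrt V).
\]
Different $z_k$ are orthogonal, and
\[
 \E[z_k(s)\overline{z_k(t)}]=\frac{e^{-V}V^k}{k!}(1-2\eta_k)^{\abs{s\oplus t}},\qquad \eta_k=\frac{1-e^{-2\eta k/V}}2 .
\]
Let $z'$ be the sum over $V/2\le k\le2V$. For these $k$ and large $n$, we have $\eta/4\le\eta_k\le2\eta$. The Poisson tail bound gives $\E\norm{z-z'}_2^2\le2e^{-V/8}$. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:tail}
 \norm{z-z'}_2\le e^{-V/20}.
\end{equation}

\paragraph{One product vector.}
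For each retained $k$, Lemma~\ref{lem:dom} applies to $z_k$ on the circle $\abs\lambda=4\Lambda\le\eta_k/32$, since the Poisson weight is at most one. Its prefactor is at most $e^{2n\eta^2}=e^d$. Let $\sigma_k$ be the average over this circle of the density operators $\rho_{\re\lambda+\eta_k/2}^{\otimes n}$.

By Cauchy's formula and Minkowski's inequality, the coefficient of $\lambda^j$ in $\bra b\Gamma_{z_k}(\lambda)\ket b$ has root mean square at most $(4\Lambda)^{-j}e^d\bra b\sigma_k\ket b$. Only the terms with $j>d$ contribute to $D_{z_k}$, and $\abs{\int\lambda^j\dd\mu}\le2\Lambda^j$. Put $\sigma=\sum_k\sigma_k$, which has trace at most $2V$. Summing over $j$ and $k$ gives
\[
 \bigl(\E\abs{\bra bD_{z'}\ket b}^2\bigr)^{1/2}\le(e/4)^d\bra b\sigma\ket b\le n^{-3.8V}\bra b\sigma\ket b .
\]
The real and imaginary parts of $\bra bD_{z'}\ket b$ are Gaussian polynomials of degree at most $2V$. Apply the moment bound with $p=n^3$, followed by Markov's inequality. Except with probability $e^{-n^3}$,
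\begin{equation}\label{eq:pointwise}
 \abs{\bra bD_{z'}\ket b}\le2e\,n^{-0.8V}\bra b\sigma\ket b\le n^{-V/2}\bra b\sigma\ket b .
\end{equation}

\paragraph{All separable measurements.}
The product unit vectors have an $8^{-n}$-net of size $e^{O(n^2)}$. With probability $1-o(1)$, \eqref{eq:tail} holds and~\eqref{eq:pointwise} holds on the whole net. Then $\norm{D_{z'}}\le6$ and $n^{-V/2}\norm\sigma\le1$. So the bound $n^{-V/2}\bra b\sigma\ket b$ extends to all product unit vectors, with additive error $14\cdot8^{-n}$.

Refine a separable POVM into multiples of product projectors. These sum to the identity, so their total trace is $2^n$. Summing the bound over them gives
\[
 \norm{D_z}_{\SEP}\le2Vn^{-V/2}+14\cdot4^{-n}+3e^{-V/20}\le4e^{-V/20}.
\]

\paragraph{Conclusion.}
For $\phi=\cos G$ we have $\E\int\phi^2\dd\nu\ge1/2$ and
\[
 \E\Bigl(\int\phi\dd\nu\Bigr)^2\le\E\Bigl\lvert\int z\dd\nu\Bigr\rvert^2\le2e^{-V/8}+(1-\eta/4)^n=o(1).
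\]
Since $\Var_\nu(\phi)\le1$, the event $\Var_\nu(\phi)\ge1/4$ has probability at least $1/3-o(1)$. Fix a realization with this property and with the bound on $\norm{D_z}_{\SEP}$.

Take $a_y=w_y\Pi_yz$, $b_y=w_y$ and $\psi=\int\pi_\lambda\dd\mu(\lambda)$. Then $\abs{a_y}\le1$, the $b_y$ are orthonormal, $\norm\psi_1\le2$, and $\max\abs\psi\le2e^{-an}$. Proposition~\ref{prop:transfer} applies with $A=2$ and $\tau=e^{-c_2V}$, for a small universal $c_2>0$. It gives $K^*(10^{-6},\phi;\SEP)\ge c_0n^{-1/3}e^{c_2V/3}$, which proves the theorem.\qed

\end{document}
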